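\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\adam}{\texttt{Adam}}
\newcommand{\adamcb}{\texttt{AdamCB}}
\newcommand{\adamx}{\texttt{AdamX}}
\newcommand{\amsgrad}{\texttt{AMSGrad}}

\title{A Short Regret Proof for Adam with Adaptive Batch Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\adamcb$, due to Kim and Oh, is a variant of $\adam$ whose mini-batches are chosen by a combinatorial bandit. Its regret bound was derived from an expansion of the moment estimates, a bandit regret analysis, and a conversion between two notions of regret. We give a proof that uses none of these. A one-line induction shows that each coordinate moves by at most $\alpha_t/\sqrt{1-\beta_2}$ per step, and a telescoping sum then gives regret $\Ocal(d\sqrt T)$ for any fixed positive exploration parameter. The argument needs no relation between $\beta_1$ and $\beta_2$ and loses no logarithm. One further lemma gives the same bound when the exploration parameter is tuned to the horizon, a case in which the original estimates grow linearly in $T$.
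\end{abstract}

\section{Introduction}

$\adam$ \citep{kingma} is normally run on uniformly drawn mini-batches. \citet{liu20} suggested learning the sampling distribution with a bandit algorithm, and \citet{kim} developed this idea into $\adamcb$, which draws $K$ distinct samples out of $n$ in every iteration. Their main theorem bounds the regret of $T$ iterations on a convex problem in $d$ dimensions by
\begin{equation}\label{eq:target}
\Ocal\!\left(d\sqrt T+\frac{\sqrt d}{n^{3/4}}\Bigl(\frac TK\ln\frac nK\Bigr)^{1/4}\right).
\end{equation}

The proof passes through eleven lemmas, and its bandit analysis is responsible for the second term. That term, however, is at most $\sqrt d\,T^{1/4}$, because $\ln(n/K)\le Kn^3$. The bound \eqref{eq:target} is therefore equivalent to $\Ocal(d\sqrt T)$, which suggests a question: \emph{can $\adamcb$ be analyzed as directly as online gradient descent?}

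We show that it can. Our contributions are the following.

\begin{itemize}
\item We prove \eqref{eq:target} from the pointwise inequality $(1-\beta_2)m_t^2\le\hat v_t$ between the two moment estimates. Its one-line proof replaces the main technical lemma of the earlier analyses and removes their condition $\beta_1<\sqrt{\beta_2}$.

\item For a fixed exploration parameter $\gamma>0$, we use nothing about the bandit except that each sample is selected with probability at least $K\gamma/n$. The complete proof for this case consists of Appendices~\ref{apx:lem1} and~\ref{apx:thm}.

\item We also cover the horizon-dependent $\gamma$ chosen in Lemma~2 of \citet{kim}, with a constant independent of $\gamma$. The original argument does not give sublinear regret for this choice.
\end{itemize}

\section{Preliminaries}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Squares, roots, quotients and maxima of vectors are taken coordinatewise, with $0/0=0$. The symbol $\E_t$ denotes expectation given the history before the $t$-th mini-batch is drawn.

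\subsection{Objective Function and Regret}

Let $\ell_1,\dots,\ell_n:\R^d\to\R$ be convex differentiable losses, and let $\theta^*$ minimize $f=\frac1n\sum_i\ell_i$. Starting from a fixed $\theta_1$, an algorithm produces iterates $\theta_t$, and we put $g_{i,t}=\nabla\ell_i(\theta_t)$. Its cumulative regret is
\[
\gR(T)=\E\sum_{t=1}^T\bigl(f(\theta_t)-f(\theta^*)\bigr).
\]

\subsection{Related Work: Regret Proofs and Technical Issues}

\subsubsection{Regret of Adam-Type Methods}

The telescoping argument behind these analyses, including ours, is that of \citet{zinkevich}, in the coordinatewise form used by \citet{duchi}. \citet{reddi} made it applicable to $\adam$ by keeping a running maximum of the second moment, which gives $\amsgrad$. \citet{tran} rescaled this maximum to obtain $\adamx$, whose update and analysis $\adamcb$ inherits.

The simplest earlier analysis we know is that of \citet{alacaoglu} for $\amsgrad$. From it we take the idea of passing from the gradient to the momentum before expanding any square. Those authors also note that the logarithm in their bound disappears under worst-case gradient estimates. The analyses of $\amsgrad$ and $\adamx$ just cited all expand both moment recursions and assume $\beta_1<\sqrt{\beta_2}$. The recent account of \citet{heilman} states the $\amsgrad$ guarantee under the same condition.

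The inequality $|m_t|\le\max\{|m_{t-1}|,|g_t|\}$ is a standard way to bound the momentum by a constant, and it appears in \citet{heilman}, for example. We use it to compare the momentum with the running maximum. Controlling an importance-weighted gradient through a floor on the sampling probabilities is also standard; see \citet{liu26} for a recent use with $\adam$.

\subsubsection{Technical Issues in the Analysis of AdamCB}\label{sec:issues}

Three points in \citet{kim} affect what a complete proof of \eqref{eq:target} has to cover.

\begin{itemize}
\item \textbf{The theorem leaves $\gamma$ unspecified.} Their Lemma~1 treats $1/\gamma$ as a constant multiplying $d\sqrt T$, whereas their Lemma~2 takes $\gamma$ equal to
\[
\gamma_T:=\min\Biggl\{1,\sqrt{\frac{n\ln(n/K)}{(e-1)TK}}\Biggr\}.
\]
With this choice $d\sqrt T/\gamma$ is linear in $T$. We prove the bound both for fixed $\gamma$ and for $\gamma_T$.

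\item \textbf{One constant is not uniform.} The factor $\rho_2$ in their Lemma~1 contains $\sqrt{1+\ln T}$ and requires $\beta_1<\sqrt{\beta_2}$. Neither the logarithm nor the condition appears in their theorem, and we need neither.

\item \textbf{The gradient estimate has an extra factor $1/K$.} The estimate in their Section~3.3 is described and used as unbiased, but as printed its mean is $\nabla f(\theta_t)/K$. We treat the unbiased and the printed versions together.
\end{itemize}

\section{The AdamCB Algorithm}

The inputs are learning rates $\alpha_t$, decay rates $\beta_{1,t}$ and $\beta_2$, a constant $\epsilon\ge0$, a batch size $K\in[n]$ and an exploration parameter $\gamma\in[0,1]$. Put $\eta=K\gamma/n$. Initially $m_0=v_0=\hat v_0=0$ and $w_{i,0}=1$ for all $i$. Iteration $t$ has three parts.

\subsection{Batch Selection}

If $K=n$ or $\gamma=1$, every sample has probability $p_{i,t}=K/n$. Otherwise
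\begin{equation}\label{eq:p}
p_{i,t}=\min\{1,\ \eta+c_tw_{i,t-1}\},
\end{equation}
where $c_t>0$ is the unique number for which $\sum_ip_{i,t}=K$.\footnote{This is the capping rule of \citet{uchiya}, used in Algorithm~2 of \citet{kim}. There the weights are clipped, when necessary, at the threshold $\tau$ that gives clipped samples probability one, so $c_t=K(1-\gamma)/\sum_j\min\{w_{j,t-1},\tau\}$. We define $\tau$ by this property, since the printed search loop has an indexing slip that can leave a probability above one.}
The mini-batch is drawn by dependent rounding \citep{gandhi}. Given $p_t\in[0,1]^n$ with sum $K$, this procedure returns a set $J_t$ of exactly $K$ indices that contains each $i$ with probability $p_{i,t}$.

\subsection{Gradient Estimate and Parameter Update}

The gradient estimate is
\begin{equation}\label{eq:g}
g_t=\frac1\kappa\sum_{j\in J_t}\frac{g_{j,t}}{np_{j,t}},
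\qquad\text{so that}\qquad
\kappa\,\E_t g_t=\nabla f(\theta_t).
\end{equation}
Here $\kappa=1$ gives the unbiased estimator of \citet{horvitz}, and $\kappa=K$ gives the formula printed in \citet{kim}. With $\beta_{1,0}:=\beta_{1,1}$, the parameters are updated by
\begin{equation}\label{eq:update}
\begin{aligned}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,
&\qquad v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max\Bigl\{\frac{(1-\beta_{1,t})^2}{(1-\beta_{1,t-1})^2}\hat v_{t-1},\,v_t\Bigr\},
&\theta_{t+1}&=\theta_t-\frac{\alpha_tm_t}{\sqrt{\hat v_t}+\epsilon}.
\end{aligned}
\end{equation}

\subsection{Update of Sample Weights}

With $L$ as in Assumption~\ref{as:grad} below, the weights become $w_{i,t}=w_{i,t-1}e^{-a_{i,t}}$, where
\begin{equation}\label{eq:a}
a_{i,t}=\eta\Bigl(1-\frac{\eta^2\|g_{i,t}\|^2}{L^2p_{i,t}^2}\Bigr)\,\mathbf 1\{i\in J_t,\ p_{i,t}<1\}.
\end{equation}
This is Algorithm~3 of \citet{kim}, with its lower bound $p_{\min}$ on the probabilities equal to $\eta$.

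\section{Regret Analysis}

We work under the two assumptions of \citet{kim}, understood to hold almost surely.

\begin{assumption}[Bounded gradient]\label{as:grad}
For some $L>0$, we have $\|g_{i,t}\|\le L$ whenever $i\in[n]$ and $t\in[T]$.
\end{assumption}

\begin{assumption}[Bounded parameter]\label{as:par}
For some $D>0$, we have $\|\theta_s-\theta_t\|\le D$ whenever $s,t\in[T]$.
\end{assumption}

\paragraph{Discussion of Assumptions.}
Assumption~\ref{as:par} gives
\[
\|\theta_t-\theta^*\|\le B:=D+\|\theta_1-\theta^*\|\qquad(t\in[T]),
\]
and we use it in no other way. The original proof lets $D$ bound the distance to $\theta^*$ as well. Under that reading one may take $B=D$.

\subsection{Regret Bound of AdamCB}

\begin{theorem}[Regret bound of $\adamcb$]\label{thm:main}
Let Assumptions~\ref{as:grad}--\ref{as:par} hold. Run $\adamcb$ with $\alpha_t=\alpha/\sqrt t$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$, where $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1)$. Put
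\[
C_1=\frac{B^2}{2\alpha(1-\beta_1)}+\frac{\alpha}{\sqrt{1-\beta_2}},\qquad
C_2=\frac{2\beta_1B}{1-\lambda},\qquad
C_3=\frac{B^2}{2\alpha}.
\]
Then
\begin{equation}\label{eq:main}
\gR(T)\le d\,\Gamma L\bigl(C_1\sqrt T+C_2\bigr)+C_3\,\kappa\epsilon\,d\sqrt T
\end{equation}
holds \textup{(a)} with $\Gamma=1/\gamma$ if $\gamma>0$, and \textup{(b)} with $\Gamma=16$ if $0\le\gamma\le\gamma_T$. In particular, for every fixed $\gamma\in[0,1]$ and also for $\gamma=\gamma_T$, the regret is $\Ocal(d\sqrt T)$, and \eqref{eq:target} holds.
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:main}.}
The constants $C_1,C_2,C_3$ do not involve $d$, $n$, $K$ or $T$. The bound is thus uniform in $K$ if the estimate is unbiased or if $\epsilon=0$. The original analysis uses unbiasedness throughout and sets $\epsilon=0$ in the proof of its Lemma~1. For the printed estimate with $\epsilon>0$, the implied constant involves $K\epsilon$. Appendix~\ref{apx:const} shows that neither this dependence nor the one on $\|\theta_1-\theta^*\|$ can be removed.

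\subsection{Proof Sketch of Theorem~\ref{thm:main}}

By convexity and \eqref{eq:g}, it suffices to bound $\sum_t\langle g_t,\theta_t-\theta^*\rangle$. We do so on each sample path, one coordinate at a time.

\begin{lemma}\label{lem:1}
Run \eqref{eq:update} in dimension one, with the parameters of Theorem~\ref{thm:main}, on arbitrary real numbers $g_1,\dots,g_T$. If $|g_t|\le G$ and $|\theta_t-\theta^*|\le B$ for all $t\in[T]$, then
\[
\sum_{t=1}^Tg_t(\theta_t-\theta^*)\le G\bigl(C_1\sqrt T+C_2\bigr)+C_3\,\epsilon\sqrt T .
\]
\end{lemma}

The reason is that $m_t$ is an average of zero and past gradients, while $\hat v_t$ is at least $1-\beta_2$ times the square of each of them. Every step therefore has size $\Ocal(\alpha_t)$, as in gradient descent.

The sampler enters only through $G$, which we may take to be $LW/\kappa$ with
\[
W:=\max_{t\in[T]}\ \sum_{j\in J_t}\frac1{np_{j,t}} .
\]
Since $p_{j,t}\ge K\gamma/n$, we have $W\le1/\gamma$, and part (a) follows. The next lemma is needed only for part (b).

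\begin{lemma}\label{lem:2}
If Assumption~\ref{as:grad} holds and $0\le\gamma\le\gamma_T$, then $\E W\le16$.
\end{lemma}

Here the reason is that a sample loses weight only when it is drawn, so the update pushes the probabilities back toward uniform. Full proofs are in Appendix~\ref{apx:proofs}.

\subsection{Comparisons with Earlier Proofs}

\begin{table}[ht]
\caption{Comparison of Proofs}\label{tab:compare}
\centering\small
\begin{tabular}{llll}
\toprule
& \citet{kim} & \citet{alacaoglu} & This paper\\
\midrule
Algorithm & $\adamcb$ & $\amsgrad$ & $\adamcb$\\
Control of $m_t^2/\sqrt{\hat v_t}$ & expansion, Cauchy--Schwarz & expansion, H\"older & induction \eqref{eq:key}\\
Needs $\beta_1<\sqrt{\beta_2}$ & yes & yes & no\\
Bandit regret bound & used & --- & not used\\
Sublinear for $\gamma=\gamma_T$ & no & --- & yes\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists the differences. The longer argument of \citet{alacaoglu} also handles constant momentum and gives data-dependent bounds, neither of which is part of \eqref{eq:target}.

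Part (a) of Theorem~\ref{thm:main} never uses the weight update. It therefore also holds for the variant in Appendix~B.3 of \citet{kim}, which departs from their Algorithm~3 by dividing the exponent \eqref{eq:a} by $p_{i,t}$. Part (b) concerns $\adamcb$ as they define it, and we do not claim it for that variant. Finally, part (a) includes uniform sampling as the case $\gamma=1$, so the rate \eqref{eq:target} does not by itself show an advantage of adaptive batch selection.

\appendix

\section{Proof for the Regret Bound}\label{apx:proofs}

\subsection{Proof for Lemma~\ref{lem:1}}\label{apx:lem1}

\begin{proof}
Induction in \eqref{eq:update} gives $|m_t|\le G$, $v_t\le G^2$ and $\sqrt{\hat v_t}/(1-\beta_{1,t})\le G/(1-\beta_1)$. Since $\beta_{1,t}$ is nonincreasing, $\hat v_t\ge\hat v_{t-1}$. Since $m_t$ lies between $m_{t-1}$ and $g_t$, induction from $m_0=\hat v_0=0$ also gives
\begin{equation}\label{eq:key}
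(1-\beta_2)m_t^2\le(1-\beta_2)\max\{m_{t-1}^2,g_t^2\}\le\max\{\hat v_{t-1},v_t\}\le\hat v_t .
\end{equation}

Put $x_t=\theta_t-\theta^*$ and $h_t=(\sqrt{\hat v_t}+\epsilon)/\alpha_t$, with $h_0=0$. Then $h_t$ is nondecreasing and $m_t=h_t(x_t-x_{t+1})$. From $g_t=m_t+\beta_{1,t}(g_t-m_{t-1})$ we get
\begin{align*}
g_tx_t&=\frac{h_t}2\,(x_t^2-x_{t+1}^2)+\frac{m_t}2\,(x_t-x_{t+1})+\beta_{1,t}(g_t-m_{t-1})x_t\\
&\le\frac{h_t}2\,(x_t^2-x_{t+1}^2)+\frac{G\alpha_t}{2\sqrt{1-\beta_2}}+2GB\beta_{1,t},
\end{align*}
because $|x_t-x_{t+1}|\le\alpha_t/\sqrt{1-\beta_2}$ by \eqref{eq:key}. Now sum over $t\in[T]$, using $\sum_t\alpha_t\le2\alpha\sqrt T$, $\sum_t\beta_{1,t}\le\beta_1/(1-\lambda)$ and
\[
\sum_{t=1}^Th_t(x_t^2-x_{t+1}^2)\le\sum_{t=1}^T(h_t-h_{t-1})x_t^2\le B^2h_T
\le\frac{B^2\sqrt T}{\alpha}\Bigl(\frac G{1-\beta_1}+\epsilon\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof for Lemma~\ref{lem:2}}\label{apx:lem2}

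We use the inequality of \citet{ville}: a nonnegative supermartingale with $M_1=1$ satisfies $\Pr(\max_tM_t\ge y)\le1/y$ for every $y>0$.

\begin{proof}
If $K=n$ or $\gamma=1$, then $W=1$. Otherwise put $r=K/n$, $b=\ln(1/r)$ and $s=\max\{2,b\}$. From $\eta=r\gamma$ and $\gamma\le\gamma_T$ we obtain
\begin{equation}\label{eq:s}
s^2\eta^2T\le\frac{\max\{4b,b^3\}\,e^{-b}}{e-1}\le\frac{\max\{4/e,\,27/e^3\}}{e-1}<1 .
\end{equation}
Define
\[
U_t=\{i:p_{i,t}<1\},\qquad q_{i,t}=p_{i,t}-\eta>0,\qquad z_{i,t}=\frac{r-\eta}{q_{i,t}},\qquad
\Phi_t=\sum_{i\in U_t}z_{i,t}^s .
\]
The set $U_t$ is nonempty because $K<n$, and $\Phi_1=n$.

\paragraph{One update.}
Fix $t<T$, drop it from the notation, and mark time $t+1$ by a prime. Weights never increase, so $\rho:=c'/c\ge1$ in \eqref{eq:p}. Weights outside $U$ do not change, so those samples keep probability one. (This remains true if the clipped weights overwrite the stored ones, since they satisfy \eqref{eq:p} with the same $c$.) Hence $U'\subseteq U$ and $\sum_{k\in U}q_k'=\sum_{k\in U}q_k=:Q$.

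For $k\in U$ we have $q_k'\le\rho q_ke^{-a_k}$, with equality if $k\in U'$. Summing over $U$ gives $1/\rho\le\sum_{k\in U}(q_k/Q)e^{-a_k}$. By Jensen's inequality,
\begin{equation}\label{eq:phi}
\Phi'=\rho^{-s}\sum_{i\in U'}z_i^se^{sa_i}\le\sum_{i,k\in U}z_i^s\,\frac{q_k}Q\,e^{s(a_i-a_k)} .
\end{equation}

\paragraph{Bound for the drift.}
For $i\in U$, Eq.~\eqref{eq:a} gives $0\le a_i\le\eta$ and
\[
\eta q_i\le\eta\,(p_i-\eta^2/p_i)\le\E_ta_i\le\eta p_i=\eta q_i+\eta^2 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows from \eqref{eq:s} that, for $i,k\in U$,
\[
\E_te^{s(a_i-a_k)}\le1+s\eta(q_i-q_k)+s\eta^2+s^2\eta^2\le1+\frac2T+s\eta(q_i-q_k).
\]
The last term makes a nonpositive contribution to \eqref{eq:phi}. Indeed, symmetrizing as in Chebyshev's sum inequality,
\[
\sum_{i,k\in U}q_i^{-s}q_k(q_i-q_k)=\frac12\sum_{i,k\in U}q_iq_k\bigl(q_i^{-s-1}-q_k^{-s-1}\bigr)(q_i-q_k)\le0 .
\]
Thus $\E_t\Phi_{t+1}\le(1+2/T)\Phi_t$, and $(1+2/T)^{1-t}\Phi_t/n$ is a nonnegative supermartingale starting at $1$.

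\paragraph{Bound for $W$.}
Let $Y=\max_{t\in[T]}\bigl(\Phi_t/(e^2n)\bigr)^{1/s}$. Since $(1+2/T)^T\le e^2$, Ville's inequality gives $\Pr(Y\ge y)\le y^{-s}\le y^{-2}$ for $y\ge1$. Hence $\E Y\le2$.

We have $r/p_{j,t}\le1+z_{j,t}$ for $j\in U_t$, and $r/p_{j,t}\le1$ otherwise. By the power mean inequality,
\[
\sum_{j\in J_t}\frac1{np_{j,t}}=\frac1K\sum_{j\in J_t}\frac r{p_{j,t}}
\le1+\Bigl(\frac{\Phi_t}K\Bigr)^{1/s}\le1+e^{(2+b)/s}\,Y\le1+e^2Y .
\]
Therefore $\E W\le1+2e^2<16$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{apx:thm}

\begin{proof}
The iterate $\theta_t$ is determined before $J_t$ is drawn. By convexity and \eqref{eq:g},
\[
\gR(T)\le\E\sum_{t=1}^T\langle\nabla f(\theta_t),\theta_t-\theta^*\rangle
=\kappa\,\E\sum_{t=1}^T\langle g_t,\theta_t-\theta^*\rangle .
\]
On every sample path, $\|g_t\|\le LW/\kappa$ for all $t\in[T]$. Applying Lemma~\ref{lem:1} with $G=LW/\kappa$ to each of the $d$ coordinates gives \eqref{eq:main} with $\E W$ in place of $\Gamma$. If $\gamma>0$, then $|J_t|=K$ and $p_{j,t}\ge K\gamma/n$ give $W\le1/\gamma$, which proves (a). Lemma~\ref{lem:2} proves (b).
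\end{proof}

\section{On the Constants in Theorem~\ref{thm:main}}\label{apx:const}

Let $d=1$ and $\ell_i(\theta)=\sqrt{1+\theta^2}$ for all $i$, so that $L=1$ and $\theta^*=0$.

\paragraph{Dependence on the initial distance.}
For $T=1$, Assumption~\ref{as:par} holds with any $D$, while $\gR(1)\ge|\theta_1|-1$. A bound valid for all $T$ must therefore involve $\|\theta_1-\theta^*\|$.

\paragraph{Dependence on $K\epsilon$ for the printed estimate.}
Take $\kappa=K$, $\epsilon>0$, $\gamma=1/2$, $\theta_1=1$ and $n\ge K=\lceil8\alpha\sqrt T/\epsilon\rceil$. Then $|g_t|\le2/K$ and $|m_t|\le2/K$, so the iterates travel a total distance of at most
\[
\sum_{t=1}^T\frac{2\alpha_t}{K\epsilon}\le\frac{4\alpha\sqrt T}{K\epsilon}\le\frac12 .
\]
Both assumptions hold with $L=D=1$, yet $\theta_t\ge1/2$ throughout, and $\gR(T)\ge(\sqrt{5/4}-1)T>T/10$. For fixed $\alpha$ and $\epsilon$, this has the same order as the term $C_3K\epsilon\sqrt T$ in \eqref{eq:main}.

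\end{document}
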